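# Can Poisoned Supplementary Data Be Cleaned Without Good Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) with supplementary data adds cheap, unreliable trajectories to a few expert ones. In the poison setting of Li et al. (2023), there are $n$ expert trajectories and $m$ supplementary ones. A fraction $\alpha$ of the latter is clean, and the rest carry random actions. With $S$ states and horizon $H$, their method has imitation gap $\mathcal O(SH^2/(n+\alpha m))$, provided that it is given features that separate correct from incorrect labels. We ask whether the data can be cleaned without such features, and find that the obstacle is computational. For binary actions, we determine the minimax gap up to constants. It equals their rate whenever $\alpha\ge 2^{-H}$. We then give a polynomial-time method whose gap on every tabular MDP is
$$\widetilde{\mathcal O}\Big(\frac{SH^2}{n+\alpha m}+\frac{S}{n+\alpha^2m}\Big).$$
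The additional term does not compound with the horizon, but it is quadratic in the clean fraction. Two lower bounds match it. At horizons logarithmic in $1/\alpha$, every polynomial-time learner incurs it up to a factor $\alpha^{\varepsilon}$, assuming subexponential hardness of learning parity with noise. At all horizons up to nearly $S$, low-degree estimators incur it up to logarithmic factors. At horizons slightly above $S$, the term disappears.

## 1. Introduction

Behavioral cloning (BC) learns a policy by copying the actions in expert trajectories. In a tabular MDP, its imitation gap from $n$ trajectories is $\mathcal O(SH^2/n)$, which is optimal in the worst case (Rajaraman et al., 2020). Since verified demonstrations are expensive, it is natural to add a larger dataset of uncertain quality.

Li et al. (2023) study this framework and propose ISW-BC, which selects supplementary samples with a discriminator. Their "noisy expert" experiments use expert trajectories, some of which have had all their actions overwritten at random. Their Assumption 3 formalizes this as the *poison setting*. Their Theorem 7 shows that ISW-BC has gap $\mathcal O(SH^2/(n+\alpha m))$. We call this the *oracle rate*, because it is the rate of BC when the clean trajectories are marked. The theorem requires features that separate correct from incorrect labels, and the paper leaves open how to find them.

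The poison setting has structure that a discriminator on state-action pairs does not use. Corruption strikes whole trajectories, and clean trajectories agree wherever they meet. This suggests the question we study: *can agreement between trajectories replace the features?* Our contributions are as follows (see Table 1).

- We determine the minimax gap without features. For binary actions, the oracle rate is attainable down to $\alpha=2^{-H}$, even with no expert data.
- We show that the oracle rate is not attainable in polynomial time, under a standard assumption on learning parity with noise (LPN). There are tabular MDPs with known transitions on which about $S/\alpha$ supplementary trajectories suffice, while efficient learners need about $S/\alpha^2$. An unconditional low-degree bound covers longer horizons.
- We give an efficient selection method, AS-BC, that matches these lower bounds. Up to logarithms, it attains the oracle rate when $\alpha\ge H^{-2}$, or when there is one expert trajectory for every $H^2$ clean supplementary ones.

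**Table 1.** Imitation gaps in the poison setting with binary actions.

| Method | Imitation gap | Requirement |
|---|---|---|
| BC | $\mathcal O\big(\frac{SH^2}{n}\big)$ | none |
| ISW-BC (Li et al., 2023) | $\mathcal O\big(\frac{SH^2}{n+\alpha m}\big)$ | separating features |
| Voting at each state (Remark 1) | $\mathcal O\big(\frac{SH^2}{n+\alpha^2 m}\big)$ | none |
| Consensus BC (Theorem 1) | $\mathcal O\big(\frac{SH^2}{n+\alpha m\min\{1,\alpha2^H\}}\big)$ | exhaustive search |
| AS-BC (Theorem 4) | $\widetilde{\mathcal O}\big(\frac{SH^2}{n+\alpha m}+\frac{S}{n+\alpha^2m}\big)$ | none |

## 2. Related Work

**Imitation from noisy data.** Liu et al. (2022) allow arbitrary corruption of a minority of the samples, whereas here almost all trajectories may be corrupted. Sriraman et al. (2026) study noise that is drawn at each step and executed in the environment. Offline learning in their model can cost exponentially in $H$. Rohatgi et al. (2025) derive computational barriers to imitation from LPN, for misspecified autoregressive linear models. Our barrier holds for a realizable tabular class.

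**Crowdsourcing.** If trajectories are viewed as workers and states as tasks, the poison setting becomes the spammer–hammer model. Karger et al. (2014) score workers by their agreement with others on a random regular assignment graph. In our notation, their method succeeds when $\alpha^2mH/S$ is large. Our vote test uses the same idea, but our assignment is generated by an arbitrary MDP and need not be regular, expanding or locally tree-like. Ok et al. (2016) identify regimes in which belief propagation is optimal. Schmidt & Zdeborová (2018) find a phase of a dense limit in which approximate message passing is suboptimal. We know of no earlier reduction or low-degree bound establishing hardness in the spammer–hammer model. Meister & Valiant (2018) combine a few verified labels with adversarial, rather than random, workers.

**Techniques for hardness.** Passing from noisy parities to conjunctions goes back to Feige (2002). Golowich et al. (2024) simulate weakly dependent batch noise from LPN by means of random parities, and Bangachev et al. (2025) reduce dense LPN to sparse LPN. Our reduction draws on these ideas. It must also keep the state space smaller than the dataset and accommodate noiseless expert trajectories. Our low-degree proof adapts the cumulant method of Schramm & Wein (2022), in the dual form used by Sohn & Wein (2025).

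## 3. Preliminary

**Markov Decision Process.** We consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, and time-dependent transitions and rewards. Rewards lie in $[0,1]$, and $V(\pi)$ denotes the expected return of a policy $\pi=(\pi_h)_{h\in[H]}$.

**Imitation Learning.** The expert $\pi^{\rm E}$ is deterministic. A learner receives trajectories without rewards and outputs a table specifying a possibly stochastic policy $\pi$. Its imitation gap is $\mathbb E[V(\pi^{\rm E})-V(\pi)]$. Transitions are unknown unless stated otherwise.

Let $\nu$ be the law of the expert's state sequence $x=(x_1,\dots,x_H)$, and let $d_h$ be its $h$-th marginal. For a deterministic policy $\pi$, define
$$\operatorname{err}(\pi)=\nu\{x:\pi_h(x_h)\ne\pi^{\rm E}_h(x_h)\text{ for some }h\}.$$
Coupling the two rollouts until their first disagreement gives
$$V(\pi^{\rm E})-V(\pi)\le H\operatorname{err}(\pi).\tag{1}$$
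See Foster et al. (2024) for this trajectory-level view of BC. The symbols $\mathcal O$, $\Omega$ and $\lesssim$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides logarithms.

## 4. IL with Poisoned Supplementary Data

We use the poison setting of Li et al. (2023) with fixed dataset sizes. Our $n,m,\alpha$ correspond to their $N_{\rm E},N_{\rm S},\eta'$.

**Assumption 1 (Poison Setting).** *The datasets $\mathcal D^{\rm E}$ and $\mathcal D^{\rm S}$ come from $n\ge0$ and $m\ge2$ independent expert rollouts. Each trajectory of $\mathcal D^{\rm S}$ is independently left clean with probability $\alpha\in(0,1]$. Otherwise it is corrupted: its states are kept, and its recorded actions are replaced by independent uniform actions.*

We first ignore computation. Say that a deterministic policy *reproduces* a trajectory if it matches all $H$ recorded actions. Among the policies that reproduce every trajectory in $\mathcal D^{\rm E}$, *consensus BC* returns one, denoted $\pi^{\rm CBC}$, that reproduces the most trajectories in $\mathcal D^{\rm S}$. Define
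$$\beta=(1-\alpha)A^{-H},\qquad \kappa_H=\big(\sqrt{\alpha+\beta}-\sqrt\beta\big)^2 .$$
The sum $\alpha+\beta$ lies between $\max\{\alpha,A^{-H}\}$ and twice that value. Hence
$$\tfrac18\,\alpha\min\{1,\alpha A^H\}\le\kappa_H\le\alpha\min\{1,\alpha A^H\}.\tag{2}$$

**Theorem 1.** *Under Assumption 1,*
$$\mathbb E[\operatorname{err}(\pi^{\rm CBC})]\le\frac{SH\log A+1}{n+\kappa_Hm}.$$
*Consequently, the imitation gap of consensus BC is $\mathcal O\big(SH^2\log A/(n+\kappa_Hm)\big)$.*

**Remark 1.** Applying consensus BC to each step separately gives the *voting policy*. It copies $\mathcal D^{\rm E}$ where possible and otherwise plays the most frequent action in $\mathcal D^{\rm S}$. Theorem 1 with horizon one, together with a union bound over steps, bounds its gap by $\mathcal O(SH^2\log A/(n+\kappa_1m))$. For binary actions, $\kappa_1$ is of order $\alpha^2$.

The next proposition shows that Theorem 1 is tight up to the factor $\log A$.

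**Proposition 1.** *Under Assumption 1 with $S\ge3$, every learner has imitation gap $\Omega\big(\min\{H,SH^2/(n+\kappa_Hm)\}\big)$ for some MDP and expert.*

A supplementary trajectory is therefore worth $\kappa_H$ expert trajectories. Once $H\ge\log_A(1/\alpha)$, not knowing which trajectories are clean costs only a constant factor in this value. However, consensus BC searches over $A^{SH}$ policies.

## 5. Selecting Clean Trajectories in Polynomial Time

We propose agreement-selected BC (AS-BC). Like ISW-BC, it selects data and then clones it, but it selects whole trajectories. Write the $i$-th supplementary trajectory as $(x^i_h,a^i_h)_{h\in[H]}$, and set
$$L=\lceil3\log_2(H(n+m))\rceil .$$

**Vote test.** Let $N_h^{-i}(a)$ count the other supplementary trajectories that record $(x^i_h,a)$ at step $h$. With $\operatorname{sign}(0)=0$, define
$$R^i_h=\frac1{A-1}\sum_{a\ne a^i_h}\operatorname{sign}\big(N^{-i}_h(a^i_h)-N^{-i}_h(a)\big).$$
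Trajectory $i$ passes if $\sum_hR_h^i\ge\sqrt{2HL}$.

**Witness test.** A *witness* for $i$ is either the whole set $\mathcal D^{\rm E}$ or a single other supplementary trajectory. It *meets* $i$ at step $h$ if one of its trajectories is in state $x^i_h$ at that step. Trajectory $i$ passes if some witness meets it at $L$ or more steps and records the same action at every meeting.

**Algorithm 1** AS-BC

> **Input:** $\mathcal D^{\rm E}$ and $\mathcal D^{\rm S}$.
> 1. Select each supplementary trajectory that passes at least one test.
> 2. At each $(h,s)$ visited by $\mathcal D^{\rm E}$, play the expert's action.
> 3. At each remaining $(h,s)$ visited by a selected trajectory, play the action of one such trajectory.
> 4. Elsewhere, follow the voting policy.

The algorithm takes $\mathcal O(mH(n+m+A)+SAH)$ operations. It needs neither $\alpha$ nor the transitions. Before analyzing it, we establish what an efficient method can hope to achieve.

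### 5.1. Negative Results for Efficient Learners

In this subsection $A=2$. An LPN sample for a secret $f\in\mathbb F_2^\ell$ is a pair $(u,\langle u,f\rangle+e)$, where $u$ is uniform and $e\sim\operatorname{Ber}(1/4)$ is independent of $u$.

**Assumption 2 (LPN).** *There is no family of randomized circuits of size $2^{\mathcal O(\sqrt\ell)}$ that, for infinitely many $\ell$, recovers a uniform secret from independent LPN samples with probability at least $1/2$.*

This level of hardness is used in cryptography (Yu & Zhang, 2016). For comparison, the algorithm of Blum et al. (2003) takes time $2^{\mathcal O(\ell/\log\ell)}$. We call a learner *efficient* if its running time is polynomial in $S,H,n,m$ and $1/\alpha$.

**Theorem 2.** *Under Assumptions 1 and 2, fix an efficient learner and constants $\varepsilon>0$, $C\ge2$. Let $H$ be sufficiently large, and suppose that*
$$2^{-CH}\le\alpha\le2^{-H-1},\qquad 2^{\varepsilon H}\le S\le2^{CH},\qquad n,m\le2^{CH}.$$
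*Then there are an MDP and an optimal deterministic expert for which the imitation gap is at least*
$$\min\Big\{\frac H{64},\ \frac{2^{-\varepsilon H}S}{n+\alpha^2m}\Big\}.$$
*This holds even if the learner knows $\alpha$, the initial distribution and the transitions.*

Note that $2^{-\varepsilon H}\ge\alpha^\varepsilon$. Theorem 1 and Theorem 2, the latter applied with $\varepsilon/2$ and $C=6$, give the following separation.

**Corollary 1.** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1/2)$. Let $\alpha=2^{-H-1}$, $S=1/\alpha$, $n\le S\alpha^\varepsilon$ and*
$$S\alpha^{-1-\varepsilon}\le m\le S\alpha^{-2+\varepsilon}.$$
*As $H\to\infty$, the worst-case gap of consensus BC tends to zero, while that of each efficient learner is eventually at least $H/64$.*

In particular, no efficient procedure that learns features and then runs ISW-BC can attain the oracle rate on all tabular MDPs.

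The reduction starts from the Fourier expansion of a poisoned trajectory, which has the same coefficient $\alpha$ on every nonempty set of steps. Such a trajectory can be generated by choosing a set of steps, imposing one noisy parity on their actions, and forgetting the set. We encode the LPN secret in the expert so that parities on large sets are LPN samples. Small sets cannot be simulated, but their absence is invisible with substantially fewer than $\alpha^{-2}$ trajectories.

The reduction does not cover $\alpha>2^{-H-1}$, and it does not resolve polynomial factors in $H$. For these we use a restricted class of estimators. A real statistic has *degree at most $D$* if it is a sum of terms, each depending on the recorded actions of at most $D$ supplementary trajectories. Every term may depend arbitrarily on $\mathcal D^{\rm E}$ and on all recorded states. This is a version of samplewise degree (Brennan et al., 2021).

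Consider the following MDP $\mathcal M_p$ with actions $\pm1$. With probability $1-p$, the episode stays in a dummy state, where the expert plays $+1$ and both actions earn reward one. Otherwise, its states are independent and uniform over the other $S_0=S-1$ states. At each non-dummy pair $v=(h,s)$, the expert plays an independent uniform sign $\sigma_v$. That action earns reward one and the other earns zero. A policy with mean actions $F_v\in[-1,1]$ loses
$$\frac p{S_0}\sum_v\frac{|F_v-\sigma_v|}2\ \ge\ \frac p{4S_0}\sum_v(F_v-\sigma_v)^2=:Q(F).$$
We bound $Q$ from below even for scores that are not confined to $[-1,1]$.

**Theorem 3.** *Under Assumption 1, let $\alpha\le1/2$, let $D$ be an integer with $1\le D\le S_0/H$, and set*
$$p=\min\Big\{1,\frac{S_0}{4800H(n+D^3\alpha^2m)}\Big\}.$$
*In $\mathcal M_p$, any statistics $F_v$ of degree at most $D$ satisfy $\mathbb E(F_v-\sigma_v)^2\ge1/2$. Consequently,*
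$$\mathbb E[Q(F)]=\Omega\Big(\min\Big\{H,\frac S{n+D^3\alpha^2m}\Big\}\Big).$$

### 5.2. Positive Result of AS-BC

A corrupted trajectory is unlikely to pass either test, because its actions are independent of everything they are compared with. The difficulty is to show that enough clean trajectories pass when $\nu$ is arbitrary.

Call a state sequence $x$ *$\tau$-heavy* if $d_h(x_h)\ge\tau$ for at least $H/2$ steps. Under $\nu$, the expected number of steps with $d_h(x_h)<\tau$ is at most $HS\tau$. Markov's inequality gives
$$\nu\{x:x\text{ is not }\tau\text{-heavy}\}\le2S\tau.\tag{3}$$
Define
$$\theta=\frac L{\alpha(m-1)},\qquad\tau_1=8\theta+\frac{2^{16}L}{\alpha^2A(m-1)H},\qquad\tau_2=8\theta+\frac{64L^2}{nH},$$
with $\tau_2=\infty$ if $n=0$. In both lemmas below, we condition on trajectory $i$ being clean with state sequence $x$.

**Lemma 1.** *If $H\ge2^{13}L$ and $x$ is $\tau_1$-heavy, then $i$ fails the vote test with probability at most $(2H+1)e^{-L}$.*

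The vote at a single state may be almost uninformative here. An advantage of order $\sqrt{L/H}$ per step is enough.

For the witness test, the obstacle is that meetings may come in bunches. An expert rollout might share either most of its states with $x$ or none. In that case, however, clean supplementary trajectories also have large overlaps with $x$, and they serve as witnesses. Let $\omega(x)$ be the probability that an independent draw from $\nu$ coincides with $x$ at $L$ or more steps.

**Lemma 2.** *Trajectory $i$ fails the witness test with probability at most $e^{-L}$ in each of the following cases: (a) $\omega(x)\ge\theta$; (b) $H\ge4L$ and $x$ is $\tau_2$-heavy.*

These lemmas lead to our guarantee for AS-BC.

**Theorem 4.** *Under Assumption 1, for every MDP and deterministic expert,*
$$\mathbb E\big[V(\pi^{\rm E})-V(\pi^{\text{AS-BC}})\big]\lesssim\log A\,\Big(\frac{SH^2}{n+\alpha m}+\frac{SL^2}{n+\alpha^2Am}\Big).$$
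*If $H\ge2LS$, the gap is $\mathcal O(SH^2/(n+\alpha m))$ for every $\alpha$.*

Compared with voting, the term that is quadratic in $\alpha$ loses both factors of $H$. One is saved by pooling evidence along a trajectory. The other is saved in (3): a trajectory escapes the tests only if half of its states are rare, and few trajectories can do so.

For binary actions, and up to logarithms, AS-BC therefore has the guarantee of BC with
$$N_{\rm eff}=\min\{\,n+\alpha m,\ H^2(n+\alpha^2m)\,\}$$
expert trajectories. This is the oracle rate when $\alpha\ge H^{-2}$ or $n\ge\alpha m/H^2$. Proposition 1 shows that the first term of Theorem 4 is necessary, and Theorems 2 and 3 match the second in their respective ranges. The last statement of Theorem 4 complements the restriction $H\le S_0/D$ in Theorem 3.

The scope of these conclusions is limited in two ways. The computational lower bounds concern binary actions. Also, hardness for *all* efficient learners is proved only in the range of Theorem 2, so the sharpness of the threshold $H^{-2}$ rests on the low-degree bound alone.

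## 6. Conclusion

In the poison setting, the features assumed by ISW-BC are statistically unnecessary once the horizon is logarithmic in $1/\alpha$. They nevertheless do computational work that, under LPN, cannot always be done efficiently from the data. Testing agreement between trajectories recovers the oracle rate up to one additive term that does not compound with the horizon. Extending the reduction to horizons much longer than $\log(1/\alpha)$ remains open.

## A. Proof of Results in Section 4

### A.1. Proof of Theorem 1

Fix a deterministic policy $\pi$ with $\operatorname{err}(\pi)=u$. It reproduces all of $\mathcal D^{\rm E}$ with probability $(1-u)^n$.

A supplementary trajectory is reproduced by $\pi^{\rm E}$ but not by $\pi$ with probability $u(\alpha+\beta)$. The reverse has probability $u\beta$. By Chernoff's method, $\pi$ reproduces at least as many supplementary trajectories as $\pi^{\rm E}$ with probability at most
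$$\inf_{t\ge1}\big(1+u(\alpha+\beta)(t^{-1}-1)+u\beta(t-1)\big)^m=(1-u\kappa_H)^m.$$
The two datasets are independent. A union bound over policies gives
$$\mathbb P\big(\operatorname{err}(\pi^{\rm CBC})\ge u\big)\le\min\{1,A^{SH}e^{-u(n+\kappa_Hm)}\}.$$
Integrating over $u\ge0$ proves the first claim, and (1) gives the second. ∎

### A.2. Proof of Proposition 1

We adapt the hard MDP of Rajaraman et al. (2020). It has one common state, $S-2$ rare states, and an absorbing state with zero reward. The initial distribution $\rho$ gives each rare state mass
$$p=\min\Big\{\frac1{4(n+\kappa_Hm)},\frac1{SH}\Big\}$$
and gives the remaining mass to the common state. At a non-absorbing state, the expert's action earns reward one and redraws the state from $\rho$. Every other action earns zero and leads to the absorbing state. Draw the expert's actions independently and uniformly. For every expert, $\nu=\rho^{\otimes H}$.

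Consider two experts that differ only at one rare pair $(h,s)$, with data laws $P$ and $P'$. Given a state sequence through $(h,s)$, the Hellinger affinity of the recorded actions is zero for an expert trajectory and $1-\kappa_H$ for a supplementary one. Hence
$$\sum\sqrt{PP'}=(1-p)^n(1-p\kappa_H)^m\ge\tfrac34 .$$
By Cauchy–Schwarz, $\sum\min\{P,P'\}\ge\frac12(3/4)^2>1/4$. The learner's two expected error probabilities at $(h,s)$ thus sum to at least $1/4$. Averaging over such pairs of experts, its expected error probability at each rare pair is at least $1/8$.

Let $\delta_h=p\sum_{s\text{ rare}}(1-\pi_h(\pi^{\rm E}_h(s)|s))$. Then $\mathbb E\delta_h\ge(S-2)p/8$ and $\sum_h\delta_h\le1$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
$$V(\pi^{\rm E})-V(\pi)\ge\sum_{t=1}^H\Big(1-\prod_{h\le t}(1-\delta_h)\Big)\ge\frac12\sum_{t=1}^H\sum_{h\le t}\delta_h.$$
The expectation is at least $H^2(S-2)p/32$, so some expert attains the claimed bound. ∎

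## B. Proof of Results in Section 5

### B.1. Proof of Theorem 2

**The instance.** Let $h_2$ be the binary entropy function, and choose $\gamma\in(0,1/4)$ with $\gamma+h_2(\gamma)<\varepsilon$. Set
$$k=\lfloor\gamma H\rfloor,\qquad q=2^k,\qquad\ell=k^2,\qquad B=\sum_{t<k}\binom Ht\le2^{h_2(\gamma)H},$$
$$K=\Big\lfloor\frac{S-1}q\Big\rfloor,\qquad p=\frac1{\max\{K,\lceil36(n+\alpha^2mB)\rceil\}}.$$
For large $H$, we have $q\ge H$ and $K\ge S/(2q)$. Fix distinct points $z_1,\dots,z_H\in\mathbb F_q$. Identify $\mathbb F_q$ linearly with $\mathbb F_2^k$. Polynomials over $\mathbb F_q$ of degree less than $k$ are then identified with $\mathbb F_2^\ell$.

The MDP has $K$ blocks, each a copy of $\mathbb F_q$, and one dummy state. Any remaining states are unreachable. An episode enters each block with probability $p$ and otherwise stays in the dummy state. Within a block, the states at different steps are independent and uniform, regardless of the actions.

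Actions are elements of $\mathbb F_2$. Block $j$ has a polynomial $f_j$ of degree less than $k$, and there the expert plays
$$\pi^{\rm E}_h(s)=\langle s,f_j(z_h)\rangle.$$
This is the concatenation of a Reed–Solomon code with a Hadamard code. In a block, the expert's action earns one and the other action earns zero. In the dummy state, both actions earn one and the expert plays zero.

Let $\delta_j$ be the learned policy's error probability, averaged over the $Hq$ pairs in block $j$. Its loss is $Hp\sum_j\delta_j$. We will show that some choice of polynomials forces a gap of at least $HKp/64$.

This suffices. If $p=1/K$, the bound is $H/64$. Otherwise $1/p\le72B(n+\alpha^2m)$, and for large $H$,
$$\frac{HKp}{64}\ge\frac{HS}{9216\,qB(n+\alpha^2m)}\ge\frac{2^{-\varepsilon H}S}{n+\alpha^2m}.$$

Suppose instead that the gap is below $HKp/64$ for every choice of polynomials. Draw $f_1,\dots,f_K$ and $j\in[K]$ independently and uniformly. By Markov's inequality,
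$$\mathbb P(\delta_j<1/16)\ge3/4.\tag{4}$$
We use the learner to recover an LPN secret $f$. The secret plays the role of $f_j$, and we draw the other polynomials ourselves.

**Simulating the data.** Trajectories outside block $j$ can be generated exactly. If an expert trajectory enters block $j$, we abort. This has probability at most $np\le1/36$.

For a trajectory $(x,a)$ in block $j$ and a set $T\subseteq[H]$, define
$$\chi_T(x,a)=(-1)^{\sum_{h\in T}(a_h+\langle x_h,f(z_h)\rangle)}.$$
These functions are orthonormal under the uniform law on $\mathbb F_q^H\times\mathbb F_2^H$. Relative to that law, a supplementary trajectory in block $j$ has density
$$g=1-\alpha+\alpha2^H\,\mathbb I[\text{all actions are correct}]=1+\alpha\sum_{T\ne\emptyset}\chi_T.$$

Fix $T$ with $|T|\ge k$. The evaluation map $\Phi_T:f\mapsto(f(z_h))_{h\in T}$ is $\mathbb F_2$-linear and injective, so its transpose is onto $\mathbb F_2^\ell$. Given a fresh LPN sample $(u,y)$, draw $x$ and $a$ uniformly subject to
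$$\Phi_T^\top(x_h)_{h\in T}=u,\qquad\sum_{h\in T}a_h=y.$$
Then $x$ is uniform, and $\langle u,f\rangle=\sum_{h\in T}\langle x_h,f(z_h)\rangle$. The LPN noise is independent of $x$ and equals zero with probability $3/4$. Hence $(x,a)$ has density $1+\frac12\chi_T$.

To simulate a supplementary trajectory in block $j$, choose each $T$ with $|T|\ge k$ with probability $2\alpha$ and run this procedure. With the remaining probability, output a uniform $(x,a)$. This is possible because $2^{H+1}\alpha\le1$. The resulting density is
$$\tilde g=1+\alpha\sum_{|T|\ge k}\chi_T.$$

Since $g\ge1/2$, orthonormality gives $\mathbb E_{\rm unif}[(\tilde g-g)^2/g]\le2\alpha^2B$. Each trajectory enters block $j$ with probability $p$, and KL divergence is at most $\chi^2$ divergence. For every fixed choice of polynomials, the KL divergence from the simulated to the true law of $\mathcal D^{\rm S}$ is therefore at most
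$$2mp\alpha^2B\le1/18.$$
By Pinsker's inequality, the total variation distance is at most $1/6$. Implementing all random choices with $\mathcal O(H)$ bits of precision adds at most $1/36$. By (4), the learner run on the simulated data achieves $\delta_j<1/16$ with probability at least
$$\tfrac34-\tfrac1{36}-\tfrac16-\tfrac1{36}>\tfrac12.$$

**Decoding.** Suppose that $\delta_j<1/16$. For each $h$, find $y_h\in\mathbb F_q$ minimizing the average disagreement between $\pi_h$ and $s\mapsto\langle s,y_h\rangle$ on block $j$. Distinct linear functions disagree on half of the states. Thus $y_h=f(z_h)$ whenever the error at step $h$ is below $1/4$, which holds for all but fewer than $H/4$ steps. The Reed–Solomon code has distance $H-k+1>H/2$, so Berlekamp–Welch decoding recovers $f$.

With the parameters hard-wired, the whole procedure is a randomized circuit of size $2^{\mathcal O(H)}=2^{\mathcal O(\sqrt\ell)}$. The constants here depend only on $\varepsilon$, $C$ and the learner. If the theorem failed for infinitely many $H$, these circuits would contradict Assumption 2. ∎

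### B.2. Proof of Theorem 3

Condition on which trajectories stay in the dummy state and on their recorded actions. This reveals nothing about $\sigma$ and does not increase degrees. Let $n_0$ and $m_0$ count the remaining expert and supplementary trajectories. By Markov's inequality, with probability at least $3/4$,
$$n_0+D^3\alpha^2m_0\le\frac{S_0}{1200H}.\tag{5}$$
It suffices to show that $\mathbb E(F_v-\sigma_v)^2\ge2/3$ under (5).

Call a pair $(h,s)$ *revealed* if $\mathcal D^{\rm E}$ visits it. The pair $v$ is revealed with probability at most $n_0/S_0\le1/12$. Let $\mathbb E'$ denote expectation given $\mathcal D^{\rm E}$ and all states, and suppose that $v$ is unrevealed. Under $\mathbb E'$, the unrevealed signs are independent and uniform.

**A dual certificate.** Draw independent uniform signs $Z_h^i$ for all supplementary trajectories, and let the corrupted ones record $a^i_h=Z^i_h$. For a set of cells $T\subseteq[m_0]\times[H]$, let $I(T)$ be the set of trajectories that it touches. Let $T_J$ be its restriction to the trajectories in $J$. Write
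$$a^T=\prod_{(i,h)\in T}a^i_h,\qquad Z^T=\prod_{(i,h)\in T}Z^i_h,\qquad\sigma^T=\prod_{(i,h)\in T}\sigma_{(h,x_h^i)}.$$
Under our conditioning, $F_v$ is a linear combination of the monomials $a^T$ with $|I(T)|\le D$. Define numbers $c_T$ recursively by
$$\mathbb E'[\sigma_v\sigma^T]=\sum_{J\subseteq I}c_{T_J}\,\mathbb E'[\sigma^{T_{I\setminus J}}],\qquad I=I(T).\tag{6}$$
In particular, $c_\emptyset=0$. Set
$$w=\sum_{T:\,|I(T)|\le D}\Big(\frac\alpha{1-\alpha}\Big)^{|I(T)|}c_TZ^T.$$
For $|I|\le D$, we sum over the set $J\subseteq I$ of corrupted trajectories and obtain
$$\begin{aligned}\mathbb E'[wa^T]&=\sum_{J\subseteq I}(1-\alpha)^{|J|}\alpha^{|I|-|J|}\,\mathbb E'[wZ^{T_J}]\,\mathbb E'[\sigma^{T_{I\setminus J}}]\\&=\alpha^{|I|}\mathbb E'[\sigma_v\sigma^T]=\mathbb E'[\sigma_va^T].\end{aligned}$$
It follows that $\mathbb E'[F_v\sigma_v]=\mathbb E'[F_vw]$. Therefore
$$\mathbb E'(F_v-\sigma_v)^2\ge1-\mathbb E'[w^2]\ge1-\sum_{T:\,|I(T)|\le D}(4\alpha^2)^{|I(T)|}c_T^2.\tag{7}$$

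**The coefficients.** We prove three properties by induction on $k=|I(T)|$.

(i) *We have $|c_T|\le(k+1)^k$.* Indeed, (6) gives
$$|c_T|\le1+\sum_{j=1}^{k-1}\binom kj(j+1)^j\le\sum_{j=0}^k\binom kjk^j.$$

(ii) *If some unrevealed sign occurs an odd number of times in $\sigma_v\sigma^T$, then $c_T=0$.* The left side of (6) vanishes. For $J\ne I$, that sign occurs an odd number of times in either $\sigma_v\sigma^{T_J}$ or $\sigma^{T_{I\setminus J}}$. So the term indexed by $J$ vanishes too.

(iii) *If $c_T\ne0$, then $I(T)$ has a connecting order: the first trajectory visits $v$, and each later one shares a pair $(h,s)$ with an earlier one.* Let $I_0$ consist of the trajectories of $I$ that can be reached from $v$ through shared pairs within $I$. Suppose that $I_1=I\setminus I_0$ is nonempty. By induction, $c_{T_J}=0$ for every proper subset $J\subset I$ that intersects $I_1$. The pairs visited by $I_1$ are disjoint from $v$ and from those visited by $I_0$. Hence (6) becomes
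$$\mathbb E'[\sigma_v\sigma^{T_{I_0}}]\,\mathbb E'[\sigma^{T_{I_1}}]=c_T+\sum_{J\subseteq I_0}c_{T_J}\mathbb E'[\sigma^{T_{I_0\setminus J}}]\,\mathbb E'[\sigma^{T_{I_1}}].$$
Applying (6) to $T_{I_0}$ gives $c_T=0$.

**Counting.** Fix an ordered tuple $(i_1,\dots,i_k)$ of distinct trajectories with $k\le D$. Call a cell $(i_t,h)$ *old* if the pair $(h,x^{i_t}_h)$ is revealed or is visited by an earlier member of the tuple. Let $o_t$ be the number of old cells of $i_t$.

Every other cell is the first occurrence of an unrevealed sign. By (ii), a set $T$ on these trajectories with $c_T\ne0$ is determined by the old cells that it contains. There are thus at most $2^{o_1+\dots+o_k}$ such sets.

Let $E_1$ be the event that $i_1$ visits $v$. For $t>1$, let $E_t$ be the event that $i_t$ shares a pair with an earlier member. Given $\mathcal D^{\rm E}$ and the states of the earlier members, the states of $i_t$ are independent and uniform. Each cell is old with probability at most $(n_0+D)/S_0\le2/H$, and it triggers $E_t$ with probability at most $D/S_0$. A union bound over the triggering step bounds the conditional expectation of $2^{o_t}\mathbb I[E_t]$ by
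$$H\cdot\frac{2D}{S_0}\Big(1+\frac2H\Big)^H\le\frac{15HD}{S_0}.$$

There are at most $m_0^k$ ordered tuples, and $c_T^2\le(4D^2)^k$ by (i). By (iii) and (5), the sum in (7), taken as zero when $v$ is revealed, has expectation at most
$$\sum_{k=1}^D\Big(\frac{240D^3\alpha^2m_0H}{S_0}\Big)^k\le\sum_{k\ge1}5^{-k}=\frac14.$$
Under (5), we conclude that $\mathbb E(F_v-\sigma_v)^2\ge1-\frac1{12}-\frac14=\frac23$. Removing the conditioning gives $1/2$. Summing over $v$ gives $\mathbb E[Q(F)]\ge pH/8$. ∎

### B.3. Proof of Lemma 1

Let $C_h$ and $M_h$ count the other supplementary trajectories in state $x_h$ at step $h$ that are clean and corrupted, respectively. Put $\mu_h=(m-1)d_h(x_h)$, and call step $h$ heavy if $d_h(x_h)\ge\tau_1$.

At a heavy step, $\alpha\mu_h\ge8L$. By Chernoff's bounds, except with probability $2He^{-L}$, all heavy steps satisfy
$$C_h\ge\alpha\mu_h/2\ge2,\qquad M_h\le2\mu_h.$$
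Condition on states and corruption indicators for which this holds. The variables $R^i_h$ are now independent across steps.

For any $a\ne a^i_h$, the difference $N_h^{-i}(a_h^i)-N_h^{-i}(a)$ is distributed as $C_h+Y$. Here $Y$ is a sum of $M_h$ independent symmetric variables in $\{-1,0,1\}$, each with variance $2/A$. By symmetry, at every step,
$$\mathbb E[R_h^i]=\mathbb P(Y>-C_h)-\mathbb P(Y>C_h)\ge\mathbb P(|Y|<C_h)\ge0.$$
At a heavy step,
$$C_h\sqrt{A/M_h}\ge\sqrt{\alpha^2A\mu_h/8}\ge\sqrt{2^{13}L/H},$$
and the last quantity is at most one. Lemma 3 then gives $\mathbb E[R_h^i]\ge\sqrt{32L/H}$.

There are at least $H/2$ heavy steps, so $\sum_h\mathbb E[R_h^i]\ge2\sqrt{2HL}$. Since $|R_h^i|\le1$, Hoeffding's inequality bounds the conditional failure probability by $e^{-L}$. ∎

### B.4. Proof of Lemma 2

(a) Each other supplementary trajectory is, independently with probability $\alpha\omega(x)$, clean and equal to $x$ at $L$ or more steps. Any such trajectory makes $i$ pass. None exists with probability at most $e^{-\alpha(m-1)\theta}=e^{-L}$.

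(b) By (a), we may assume that $\omega(x)<\theta\le\tau_2/8$. Reveal the expert trajectories one at a time. Suppose that fewer than $L$ steps of $x$ have been met so far, and let $Z$ count the new steps met by the next trajectory. Conditional on the past,
$$\mathbb E[Z]\ge(H/2-L)\tau_2\ge H\tau_2/4,\qquad\mathbb E[Z]\le L\,\mathbb P(Z\ge1)+H\omega(x).$$
Hence $\mathbb P(Z\ge1)\ge H\tau_2/(8L)\ge8L/n$. In particular, $8L/n\le1$. The probability that $\mathcal D^{\rm E}$ meets $x$ at fewer than $L$ steps is therefore at most
$$\mathbb P\big(\operatorname{Bin}(n,8L/n)<L\big)\le e^{-L}.$$
Since $i$ is clean, it agrees with $\mathcal D^{\rm E}$ at every meeting. ∎

### B.5. Proof of Theorem 4

AS-BC always copies $\mathcal D^{\rm E}$. If $n>\alpha m$, then (1) bounds its gap by
$$H\sum_{h,s}d_h(s)e^{-nd_h(s)}\le\frac{SH^2}n\le\frac{2SH^2}{n+\alpha m}.$$
Both claims follow in this case, so assume that $n\le\alpha m$.

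**Corrupted trajectories are rejected.** Suppose that $i$ is corrupted, and condition on everything except its actions. The variables $R_h^i$ are independent and lie in $[-1,1]$. They have mean zero by antisymmetry of the sign function. So $i$ passes the vote test with probability at most $e^{-L}$. Each of its $m$ witnesses makes it pass with probability at most $A^{-L}$. The probability that any corrupted trajectory is selected is therefore at most
$$m(m+1)2^{-L}\le\frac2{H(n+m)}.\tag{8}$$

**Short horizons.** Suppose that $H<2^{13}L$. If no corrupted trajectory is selected, AS-BC is correct wherever the voting policy is correct. By Remark 1, (2) and (8), its gap is at most a constant times
$$\frac{SH^2\log A}{n+\kappa_1m}\lesssim\log A\,\Big(\frac{SH^2}{n+\alpha m}+\frac{SH^2}{n+\alpha^2Am}\Big).$$
Using $H\lesssim L$ in the last term proves the first claim in this case.

**A covering bound.** Let $G$ be any fixed set of state sequences such that a clean trajectory with states $x\in G$ is rejected with probability at most $(2H+1)e^{-L}$. Let $\mathcal E$ be the event that no corrupted trajectory is selected and every clean trajectory with states in $G$ is selected. Then
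$$\mathbb P(\mathcal E^c)\le m(m+2H+2)2^{-L}\le\frac3{H(n+m)}.$$

Put $g_h(s)=\nu\{x\in G:x_h=s\}$. On $\mathcal E$, the output is correct at $(h,s)$ whenever that pair is visited by an expert or clean supplementary trajectory with states in $G$. There is no such visit with probability at most $e^{-(n+\alpha m)g_h(s)}$. Thus
$$\mathbb E[\operatorname{err}(\pi^{\text{AS-BC}})]\le\mathbb P(\mathcal E^c)+\nu(G^c)+\sum_{h,s}g_h(s)e^{-(n+\alpha m)g_h(s)}.$$
By (1), the gap is at most
$$\frac3{n+m}+H\nu(G^c)+\frac{SH^2}{n+\alpha m}.\tag{9}$$

**Long horizons.** Suppose that $H\ge2^{13}L$. By Lemmas 1 and 2, we may take $G$ to be the set of $\min\{\tau_1,\tau_2\}$-heavy sequences. By (3),
$$H\nu(G^c)\le2HS\min\{\tau_1,\tau_2\}\lesssim\frac{SHL}{\alpha m}+\frac{SL^2}{n+\alpha^2Am}.$$
Since $L\le H$ and $n\le\alpha m$, substituting into (9) completes the proof of the first claim.

**The case $H\ge2LS$.** By Lemma 2(a), we may take $G=\{x:\omega(x)\ge\theta\}$. Let $b=\nu(G^c)$. Draw $x,x'\sim\nu$ independently, and let $O$ count the steps at which they coincide. By Cauchy–Schwarz and the definition of $G$,
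$$\frac{Hb^2}S\le\sum_{h,s}\nu\{x\notin G:x_h=s\}^2=\mathbb E\big[O\,\mathbb I[x,x'\notin G]\big]\le Lb^2+Hb\theta.$$
Since $L\le H/(2S)$, this gives $b\le2S\theta$. Hence $Hb\lesssim SH^2/(n+\alpha m)$, and (9) proves the second claim. ∎

## C. Technical Lemma

**Lemma 3.** *Let $Y$ be a sum of $M$ i.i.d. symmetric random variables in $[-1,1]$, each with variance $2/A$. For every $t\ge2$,*
$$\mathbb P(|Y|<t)\ge\tfrac1{16}\min\{1,t\sqrt{A/M}\},$$
*where the minimum is read as one if $M=0$.*

*Proof.* The case $M=0$ is immediate. Otherwise, by symmetry, write $Y=X-X'+\xi$, where $X$ and $X'$ are i.i.d. sums of $\lfloor M/2\rfloor$ terms and $|\xi|\le1$. Let $s=\sqrt{M/A}$. Chebyshev's inequality gives $\mathbb P(|X|\le2s)\ge3/4$.

Cover $[-2s,2s]$ by $K\le8s/t+1\le9\max\{1,s/t\}$ disjoint half-open intervals of length $t/2$. By Cauchy–Schwarz, $X$ and $X'$ fall in the same interval with probability at least $9/(16K)$. On that event, $|Y|<t/2+1\le t$. ∎
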